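\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Sharp maximal inequalities and strong consistency for least squares
of growing dimension, with ARH(1) errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear regression model in a Hilbert space is considered, with nonrandom
operator regressors and ARH(1) errors of known covariance structure. In fixed
finite dimension, the Lai--Robbins--Wei theorem gives strong consistency of
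least squares as soon as its variance tends to zero. The exact cost of the
dimension in this theorem is determined. If the design has rank at most $k$,
the expected largest squared error of the generalized least squares estimator,
over all sample sizes from $m$ on, is at most $Ck$ times its mean squared
error at $m$, for independent square-integrable innovations. For martingale
difference innovations the factor is $Ck^2$. Both orders are attained. Over a
horizon of $N\geq k$ observations, the sharp orders are $\ell\log(2+k/\ell)$
and $\ell^2$, where $\ell=\min\{k,\log_2 2N\}$. A series test is then derived
for strong consistency in all models that obey given bounds on the growing
rank and on the mean squared error. The test is sufficient, and it is
necessary when the rank bound satisfies a doubling condition.

\medskip
\noindent\textbf{Keywords} ARH(1) errors $\cdot$ generalized least squares
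$\cdot$ growing dimension $\cdot$ maximal inequality $\cdot$ strong consistency

\noindent\textbf{Mathematics Subject Classification} 62J05 $\cdot$ 60F15
$\cdot$ 60E15 $\cdot$ 62R10
\end{abstract}

\section{Introduction}

Regression with a functional response and temporally correlated errors leads
to generalized least squares in a Hilbert space (see Ruiz-Medina, 2016).
Ruiz-Medina, Miranda and Espejo (2019) introduce a model of this kind, in which
the regressors are kernel operators and the error is an autoregressive
Hilbertian process of order one, or ARH(1) process (see Bosq, 2000). They study
strong consistency when the information grows in proportion to the sample
size, in every direction of the parameter space.

Much less is needed in finite dimension. For Gaussian errors and a fixed
design, Anderson and Taylor (1976) show that least squares is strongly
consistent as soon as its covariance matrix tends to zero. Lai, Robbins and Wei
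(1978; 1979) prove this for each coefficient separately, under independent or
martingale difference errors with bounded variances. Chen, Lai and Wei (1981)
extend the result to errors that form a convergence system. In these theorems
the number $k$ of regressors is fixed, and the argument is an induction on $k$.
Results for growing dimension give sufficient conditions on the design (see,
for example, Gan and Liu, 2026, for stochastic regressors).

To pass from finite dimension to function spaces, one has to know how the
underlying maximal inequality depends on $k$. That is, one has to compare the
largest squared error over $N$ consecutive sample sizes with the mean squared
error at the first of them. The two extremes are classical. For $k=1$ the ratio
is bounded (H\'ajek and R\'enyi, 1955). For arbitrary $k$, the increments of
the estimator are orthogonal, and the Rademacher--Menshov inequality bounds the
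ratio by $C\log^2 2N$ (see Kashin and Saakyan, 1989). The dependence on $k$
between these extremes does not appear to have been determined.

The present paper determines it, up to absolute constants, for all $k$ and $N$.
For nonrandom designs of rank at most $k$ and square-integrable innovations,
the worst-case ratio has the following order (Theorems \ref{thmax} and
\ref{thsharp}).
\begin{center}
\begin{tabular}{l|ccc}
Innovations & $k\leq\log N$ & $\log N\leq k\leq N$ & $k\geq N$\\ \hline
independent & $k$ & $\log N\,\log(2+k/\log N)$ & $\log^2N$\\
martingale differences & $k^2$ & $\log^2N$ & $\log^2N$
\end{tabular}
\end{center}
Over an unlimited horizon, the dimension thus costs a power of $k$, and not a
power of $\log k$. Moreover, the two classes of errors, which share the same
constant in Kolmogorov's inequality, have different exponents for least
squares. The functions in the table are also the exact multipliers for strong
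consistency when the rank grows with the sample size, under a doubling
condition on its growth (Theorem \ref{thsc}). In particular, the
Lai--Robbins--Wei theorem does not survive any unbounded growth of the rank,
however slow.

The upper bounds rest on one observation. At each time, the operator that links
future revisions of the estimator to past innovations is a contraction of rank
at most $k$. Its trace norm therefore controls a sum over all time scales at
once. This is a nonstationary counterpart of the necessity part of Peller's
description of trace class Hankel operators (see Peller, 2003, Chapter 6).
Several other ingredients have known antecedents. Orthogonal revisions are the
recursive residuals of Brown, Durbin and Evans (1975), which Lai, Robbins and
Wei also use. Random series of functions of finite square variation are studied
by Pisier and Xu (1987), and the square variation form of the
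Rademacher--Menshov argument appears in Lewko and Lewko (2012). The treatment
of martingale differences is related to the dyadic decomposition of Peligrad
and Utev (2005). The lower bounds place Menshov's classical matrix at the nodes
of a Haar-type tree.

Section \ref{smodel} introduces the model and the estimator. The maximal
inequalities are proved in Section \ref{smax}, and designs attaining them are
constructed in Section \ref{sext}. Section \ref{ssc} contains the test for
strong consistency. Estimators that do not use the error covariance are
considered in Section \ref{sprac}. Section \ref{sfinal} collects some final
comments.

\section{The model}\label{smodel}

Let $H$ be a real separable Hilbert space, and consider
\begin{equation}\label{model}
Y_n=X_n(\beta)+\varepsilon_n,\quad n\geq1,\qquad
\varepsilon_n=\rho(\varepsilon_{n-1})+\delta_n,\quad n\geq 2.
\end{equation}
Here $\beta\in H^p$, and $X_n:H^p\to H$ and $\rho:H\to H$ are nonrandom bounded
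linear operators. Kernel regressors correspond to
$X_n(\beta)=\sum_jX_n^j(\beta_j)$ with Hilbert--Schmidt $X_n^j$. The classical
linear model corresponds to $H=\R$ and $\rho=0$. The \emph{rank of the design}
is
\[
k_N=\operatorname{rank}\big(\beta\mapsto(X_1\beta,\dots,X_N\beta)\big)
\in\{0,1,\dots,\infty\}.
\]
Put $\widetilde\delta_1=\varepsilon_1$, and $\widetilde\delta_n=\delta_n$ for
$n\geq2$. These variables are centred, with $E\|\widetilde\delta_n\|^2<\infty$,
and one of the following conditions is imposed.

\medskip
\noindent\textbf{Assumption A1.} The variables $\widetilde\delta_n$, $n\geq1$,
are independent.

\medskip
\noindent\textbf{Assumption A2.} The variables $\widetilde\delta_n$, $n\geq1$,
are martingale differences.

\medskip
A stationary ARH(1) process driven by strong white noise satisfies
\textbf{A1}. Below, $C$ and $c$ are positive absolute constants that may change
from line to line. The norm of $L^2(\Omega)$ is $\|\cdot\|_2$. The
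Hilbert--Schmidt and trace norms are $\|\cdot\|_{\cS}$ and $\|\cdot\|_{\cN}$.

The covariance operator $\mathbf C$ of $(\varepsilon_1,\dots,\varepsilon_N)$
has no bounded inverse when $\dim H=\infty$. The estimator is therefore defined
by its Gauss--Markov property. Let $\cH_n$ be the closure in $L^2(\Omega)$ of
$\{\langle u,\widetilde\delta_n\rangle:u\in H\}$. These spaces are orthogonal,
and $\cE_N=\cH_1\oplus\dots\oplus\cH_N$ is the closure of the set of variables
$\sum_{n\leq N}\langle u_n,\varepsilon_n\rangle$. Denote by $P_n$ and $Q_n$ the
orthogonal projections onto $\cH_n$ and $\cE_n$. Let $\mathcal L_N$ be the
closure in $H^p\times\cE_N$ of the set of pairs
\[
\Big(\sum_{n\leq N}X_n^*u_n,\ \sum_{n\leq N}\langle u_n,\varepsilon_n\rangle\Big),
\qquad u_1,\dots,u_N\in H.
\]
A pair $(a,e)\in\mathcal L_N$ represents a linear statistic with mean
$\langle a,\beta\rangle$ and error $e$. If such a pair exists, $a$ is
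\emph{estimable} at time $N$. The generalized least squares (GLS) estimator of
$\langle a,\beta\rangle$ is the one whose error $e_N(a)$ has least norm. When
$k_N<\infty$, $\mathbf C$ is injective, and the range of the design $\mathbf X$
lies in that of $\mathbf C$, it is the familiar statistic
$\langle a,(\mathbf X^*\mathbf C^{-1}\mathbf X)^{+}(\mathbf C^{-1}\mathbf X)^*
\mathbf Y\rangle$, where $+$ denotes the Moore--Penrose inverse.

More generally, let $A$ be a bounded operator from $H^p$ to a Hilbert space
with orthonormal basis $(f_j)$. The \emph{target} $A\beta$ is estimable at time
$m$ if every $A^*f_j$ is, and $\sum_j\|e_m(A^*f_j)\|_2^2<\infty$. For $N\geq m$,
its GLS error and mean squared error are
\[
e_N=\sum_je_N(A^*f_j)f_j,\qquad r_N=E\|e_N\|^2 .
\]
The target may be the whole parameter. It may also be a single coefficient, in
the presence of a growing number of nuisance coefficients.

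\begin{lemma}\label{lgls}
Let $a$ be estimable at time $m$, and put $d_l=e_{l-1}(a)-e_l(a)$ for $l>m$.
The $d_l$ are orthogonal, $d_l\in\cE_l$, and
$\|d_l\|_2^2=\|e_{l-1}(a)\|_2^2-\|e_l(a)\|_2^2$. Moreover,
\[
\dim\operatorname{span}\{Q_nd_l:l>n\}\leq k_n,\qquad n\geq m.
\]
\end{lemma}

\begin{proof}
The closed spaces $\cZ_n=\{e:(0,e)\in\mathcal L_n\}\subset\cE_n$ increase with
$n$. Let $\Pi_n$ be the projection onto $\cZ_n$. The possible errors at time
$n$ form the set $e_m(a)+\cZ_n$. Hence $e_n(a)=e_m(a)-\Pi_ne_m(a)$ and
$d_l=(\Pi_l-\Pi_{l-1})e_m(a)$, which gives the first three assertions.

For $l>n$, $d_l$ is orthogonal to $\cZ_n$, so $Q_nd_l\in\cE_n\ominus\cZ_n$. The
map that sends $u\in H^n$ to the projection of
$\sum_i\langle u_i,\varepsilon_i\rangle$ onto this space has dense range. It
vanishes on $\{u:\sum_iX_i^*u_i=0\}$, which has codimension $k_n$. Thus
$\dim(\cE_n\ominus\cZ_n)\leq k_n$.
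\end{proof}

\section{Maximal inequalities for the regression estimator}\label{smax}

For $1\leq k\leq\infty$ and $N\geq1$, put $\lambda=\log_2(2N)$,
$\ell=k\wedge\lambda$, and
\[
\Phi(k,N)=\ell\,\log\Big(2+\frac{k\wedge N}{\ell}\Big),\qquad
\Psi(k,N)=\ell^2 .
\]
\emph{Throughout, $W$ stands for $\Phi$ in the independent case, and for $\Psi$
in the martingale difference case.} The function $x\log(2+y/x)$ is homogeneous
of degree one and increasing in each variable, and $\lambda\leq N$. Hence
$W\geq1$, $W$ is nondecreasing in each variable, and
\begin{equation}\label{doub}
W(k,N)=W(k\wedge N,N),\qquad W(2k,2N)\leq4W(k,N).
\end{equation}

\begin{theorem}\label{thmax}
Assume \textbf{A1} or \textbf{A2}. Let the target be estimable at time $m$, and
let $k\geq\max\{1,k_{m+N}\}$. Then
\begin{equation}\label{main}
E\max_{m\leq n\leq m+N}\|e_n-e_m\|^2\leq C\,W(k,N)\,(r_m-r_{m+N}).
\end{equation}
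In particular, if $k_n\leq k<\infty$ for all $n$, then
\[
E\sup_{n\geq m}\|e_n\|^2\leq Ck\,r_m\ \ \text{under \textbf{A1}},\qquad
E\sup_{n\geq m}\|e_n\|^2\leq Ck^2r_m\ \ \text{under \textbf{A2}}.
\]
\end{theorem}

The theorem follows from an inequality that does not mention regression.

\begin{proposition}\label{pabs}
Let $\cH_1,\dots,\cH_N$ be closed spaces of centred square-integrable
variables. Suppose that they are independent, or that they consist of
martingale differences at times $1,\dots,N$ for a common filtration. Define
$\cE_n$, $P_n$ and $Q_n$ as above. Let $d_l\in\cE_l$ and $c_l\geq0$ satisfy
\begin{align}
\Big\|\sum_la_ld_l\Big\|_2^2&\leq\sum_la_l^2c_l^2\quad\text{for all real }a_l,
\label{bessel}\\
\dim\operatorname{span}\{Q_nd_l:l>n\}&\leq k\quad\text{for all }n.\label{rank}
\end{align}
Then $E\max_{n\leq N}|d_1+\dots+d_n|^2\leq C\,W(k,N)\sum_lc_l^2$.
\end{proposition}

To obtain \eqref{main}, merge $\cH_1,\dots,\cH_{m+1}$ into one space. Apply
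Lemma \ref{lgls} and Proposition \ref{pabs} to each $a=A^*f_j$, with
$c_l=\|d_l\|_2$, and sum over $j$. The last assertion of the theorem follows on
letting $N\to\infty$.

The rest of this section proves Proposition \ref{pabs}. Under \eqref{bessel}
alone, the Rademacher--Menshov inequality gives the bound
$C\lambda^2\sum_lc_l^2$. This settles the range $k\geq N$ for $\Phi$, and the
range $k\geq\lambda$ for $\Psi$. From now on $k$ is finite.

\subsection{Decomposition over time scales}

Normalize so that $\sum_lc_l^2=N$. Put $t_1=0$,
$t_{l+1}=t_l+\lfloor c_l^2\rfloor+1$, and $T=t_{N+1}$, so that $N\leq T\leq2N$.
Let $G$ be the continuous random function on $\R$ that vanishes for $s\leq0$,
is linear on $[t_l,t_{l+1}]$ with increment $d_l$, and is constant for
$s\geq T$. The aim is to prove $E\sup_s G(s)^2\leq CW(k,N)T$.

By \eqref{bessel} and the Cauchy--Schwarz inequality,
\[
\cT f=\int f(s)G'(s)\,ds
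\]
defines a contraction from $L^2(\R)$ to $L^2(\Omega)$. Put $g_i(s)=P_iG(s)$.
Then $G=\sum_ig_i$, and $g_i$ vanishes on $(-\infty,t_i]$. Writing $g(B)$ for
the increment of a function $g$ over an interval $B$,
\begin{equation}\label{incr}
\sum_iE\,g_i(B)^2=\|G(B)\|_2^2\leq|B\cap[0,T]|.
\end{equation}
For $I\subset\R$, put $P_I=\sum_{i:t_i\in I}P_i$, and let $1_I$ denote
multiplication by the indicator of $I$. Define
\[
\Gamma_x=P_{(-\infty,x]}\,\cT\,1_{(x,\infty)},\qquad x\in\R.
\]
This contraction vanishes unless $0\leq x<T$. For $t_n\leq x<t_{n+1}$, its
range is spanned by the variables $Q_nd_l$, $l\geq n$. By \eqref{rank},
\begin{equation}\label{hank}
\|\Gamma_x\|_{\cS}^2\leq\|\Gamma_x\|_{\cN}\leq(k+1)1_{[0,T]}(x).
\end{equation}

Call $(I,J)$ a \emph{Whitney pair} if $I=[aL,(a+1)L)$ and $J=[bL,(b+1)L)$,
where $L$ is an integer power of $2$, and the integers $a,b$ satisfy
$b-a\geq2$ and $\lfloor b/2\rfloor-\lfloor a/2\rfloor\leq1$. Then
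$b-a\in\{2,3\}$. The squares $I\times J$ partition $\{(t,s):t<s\}$: the square
containing $(t,s)$ corresponds to the largest $L$ with
$\lfloor s/L\rfloor-\lfloor t/L\rfloor\geq2$. Associate with the pair its
\emph{core} $I^\circ=[(a+\frac54)L,(a+\frac74)L]$, and the number
\[
\alpha_{IJ}=\|P_I\cT1_J\|_{\cS}=\Big(\int_J\|P_IG'(s)\|_2^2\,ds\Big)^{1/2}.
\]

\begin{lemma}\label{lscale}
For every $x\in\R$,
\[
\sum_{(I,J):\,x\in I^\circ}\alpha_{IJ}\leq8(k+1)1_{[0,T]}(x).
\]
Consequently, $\sum_{(I,J)}|I|\,\alpha_{IJ}\leq16(k+1)T$.
\end{lemma}

\begin{proof}
If $x\in I^\circ$, then $I$ lies to the left of $x$ and $J$ lies to the right.
All their points are at a distance between $L/4$ and $3L$ from $x$. In
particular, $P_I\cT1_J=P_I\Gamma_x1_J$.

Divide these pairs into eight classes, according to $b-a$ and to $\log_2L$
modulo $4$. A class contains at most one pair of each length, and its lengths
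differ by factors of at least $16$. Within a class, the intervals $I$ are
therefore disjoint, and so are the intervals $J$. For a finite family from one
class, and independent random signs $\omega_{IJ}$,
\[
\sum P_I\Gamma_x1_J
=E_\omega\Big[\Big(\sum\omega_{IJ}P_I\Big)\Gamma_x\Big(\sum\omega_{IJ}1_J\Big)\Big].
\]
The left side is an orthogonal direct sum, so its trace norm is at least
$\sum\alpha_{IJ}$. The trace norm of the right side is at most
$\|\Gamma_x\|_{\cN}$. The first assertion follows from \eqref{hank}. The second
follows by integration in $x$.
\end{proof}

\subsection{Independent innovations}

For a function $g$ and a set $B\subset\R$, let $V(g;B)^2$ be the supremum of
$\sum_j(g(s_{j+1})-g(s_j))^2$ over finite increasing sequences in $B$. Write
$V(g)=V(g;\R)$.

Since the $g_i$ are independent and centred, symmetrization gives
$E\sup G^2\leq4E\sup(\sum_i\omega_ig_i)^2$, with independent random signs
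$\omega_i$. Fix the functions $g_i$, and put
$\varphi(s)=\sum_iV(g_i;[0,s])^2$. By superadditivity,
\[
\sum_i(g_i(s)-g_i(s'))^2\leq|\varphi(s)-\varphi(s')|,\qquad s,s'\in[0,T].
\]
Thus $\sum_i\omega_ig_i$ vanishes at $0$, and it is sub-Gaussian for a
pseudometric of diameter at most $\varphi(T)^{1/2}$, whose covering numbers at
radius $\epsilon$ are at most $1+\varphi(T)/\epsilon^2$. Dudley's entropy bound
(see Ledoux and Talagrand, 1991, Chapter 11) gives
$E_\omega\sup(\sum_i\omega_ig_i)^2\leq C\varphi(T)$. Therefore
\begin{equation}\label{sym}
E\sup_sG(s)^2\leq C\sum_iE\,V(g_i)^2 .
\end{equation}

\begin{lemma}\label{lvar}
For every integer $h\geq1$,
\begin{align}
\sum_iE\,V(g_i)^2&\leq128(k+1)T,\label{var1}\\
\sum_iE\,V(g_i)^2&\leq CT\big(h\lambda+h^2+k2^{-h}\big).\label{var2}
\end{align}
\end{lemma}

\begin{proof}
For real $x,y$, one has $(x-y)^2\leq2\big|x|x|-y|y|\big|$. Hence
$V(g)^2\leq4\int|g||g'|$ for piecewise linear $g$. The Whitney partition and
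the Cauchy--Schwarz inequality give
\[
\sum_iE\,V(g_i)^2\leq4\sum_{(I,J)}\int_J\|P_IG(s)\|_2\,\|P_IG'(s)\|_2\,ds .
\]
Since $P_IG(\inf I)=0$, \eqref{incr} yields $\|P_IG(s)\|_2^2\leq4|I|$ for
$s\in J$. The right side is therefore at most $8\sum|I|\alpha_{IJ}$, and Lemma
\ref{lscale} gives \eqref{var1}.

For \eqref{var2}, note that if a finite set $F$, containing the endpoints of an
interval $B$, divides $B$ into closed intervals $B_j$, then
\begin{equation}\label{split}
V(g;B)^2\leq3V(g;F)^2+3\sum_jV(g;B_j)^2 .
\end{equation}
Indeed, each increment splits into one increment between points of $F$ and at
most two increments inside the $B_j$. Also,
$V(g;F)^2\leq4\sum_{s\in F}g(s)^2$.

Put $q=2^h$, and let $D$ be the least positive integer with $q^D\geq T$. Then
$Dh\leq\lambda+h$. For $0\leq j\leq D$ define
\[
s_{ij}=q^j(\lfloor t_i/q^j\rfloor+2),\qquad K_{ij}=[s_{ij}-2q^j,s_{ij}].
\]
Then $q^j<s_{ij}-t_i\leq2q^j$, so $t_i<s_{i0}<\dots<s_{iD}$ and $s_{iD}>T$. For
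fixed $j$, the distinct intervals among the $K_{ij}$ cover almost every point
at most twice. Apply \eqref{split} to $g_i$, with
$F=\{t_i,s_{i0},\dots,s_{iD}\}$. There are three kinds of terms.

\emph{The values at the points of $F$.} Here $g_i(t_i)=0$ and
$g_i(s_{ij})=g_i(K_{ij})$. Group the indices $i$ with the same $K_{ij}$, and
use \eqref{incr}. This gives $\sum_iEg_i(s_{ij})^2\leq2T$ for each $j$, and a
total contribution of at most $CDT$.

\emph{The first interval.} On $[t_i,s_{i0}]=[t_i,t_i+2]$, the function $g_i$ is
linear between consecutive integers. By \eqref{incr}, these intervals
contribute at most $CN$.

\emph{The intervals $[s_{i,j-1},s_{ij}]$, $1\leq j\leq D$.} Divide $K_{ij}$
into $2q^2=2^{2h+1}$ cells of length $q^{j-2}$. The interval
$[s_{i,j-1},s_{ij}]$ is a union of cells. Apply \eqref{split} once more, with
the endpoints of these cells.

The cells of $K_{ij}$ form $2h+2$ generations of dyadic blocks. Any run of
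consecutive cells is a union of at most $4h+4$ non-overlapping blocks. Hence
the squared variation over the cell endpoints is at most
$(4h+4)\sum_Bg_i(B)^2$, where $B$ ranges over all blocks of $K_{ij}$. Grouping
the indices $i$ as before, the expectations sum to at most $Ch^2T$ for each
$j$, and to at most $CDh^2T$ in all.

Finally, $s-t_i>q^{j-1}$ on $[s_{i,j-1},s_{ij}]$. The squared variations inside
the cells thus sum to at most
\[
q^{j-2}\int_{s_{i,j-1}}^{s_{ij}}g_i'(s)^2ds
\leq\frac1q\int_{s_{i,j-1}}^{s_{ij}}(s-t_i)g_i'(s)^2ds .
\]
By Fubini's theorem and \eqref{hank},
\[
\sum_i\int_{t_i}^\infty(s-t_i)Eg_i'(s)^2ds
=\int\|\Gamma_x\|_{\cS}^2\,dx\leq(k+1)T .
\]
The total is at most $CT(Dh^2+(k+1)/q)$, which proves \eqref{var2}.
\end{proof}

If $k\leq\lambda$, combine \eqref{sym} with \eqref{var1}. If
$\lambda<k\leq N$, combine \eqref{sym} with \eqref{var2}, taking
$h=\lceil\log_2(2+k/\lambda)\rceil\leq C\lambda$. This proves Proposition
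\ref{pabs} in the independent case.

\begin{remark}\label{reff}
The proof of \eqref{var2} uses \eqref{rank} only through
$\|\Gamma_x\|_{\cS}^2\leq k+1$. This inequality also holds if, for a real
number $k\geq0$ and all $n$,
\begin{equation}\label{soft}
\sum_{l>n,\ c_l>0}\|Q_nd_l\|_2^2/c_l^2\leq k .
\end{equation}
In the independent case, \eqref{bessel} and \eqref{soft} therefore give the
maximal inequality with constant $C\lambda\log(2+k/\lambda)$. For $k>N$ this is
again the Rademacher--Menshov bound.
\end{remark}

\subsection{Martingale difference innovations}

Write $G(s)=P_{(-\infty,s]}G(T)-R(s)$, where
\[
R(s)=\sum_{i:t_i\leq s}\int_s^\infty g_i'(u)\,du
=\sum_{(I,J)}\int_{J\cap(s,\infty)}\ \sum_{i:t_i\in I,\ t_i\leq s}g_i'(u)\,du .
\]
The first term is a martingale in $s$. By Doob's inequality, its maximum has
second moment at most $4T$. The term of $R(s)$ indexed by $(I,J)$ vanishes
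unless $s\in B_{IJ}=[\inf I,\sup J]$. Its absolute value is at most
\[
Z_{IJ}=\int_J\max_s\Big|\sum_{i:t_i\in I,\ t_i\leq s}g_i'(u)\Big|\,du .
\]
The inequalities of Minkowski, Doob and Cauchy--Schwarz give
$\|Z_{IJ}\|_2\leq2|I|^{1/2}\alpha_{IJ}$.

Let $R_*=\max_{l\leq N+1}|R(t_l)|$, and let $\nu$ be the first $t_l$ at which
the maximum is attained. Define a finite measure on $\R$ by
$\mu(B)=E[R_*^2;\nu\in B]$. Then
\[
ER_*^2\leq\sum_{(I,J)}E[R_*Z_{IJ};\nu\in B_{IJ}]
\leq2\sum_{(I,J)}\alpha_{IJ}\big(|I|\,\mu(B_{IJ})\big)^{1/2}.
\]
Let $\mu^*(x)$ be the supremum of $\mu(B)/|B|$ over intervals $B\ni x$. On
$I^\circ$ one has $\mu^*\geq\mu(B_{IJ})/(4|I|)$, so
$(|I|\mu(B_{IJ}))^{1/2}\leq4\int_{I^\circ}\sqrt{\mu^*}$. Apply Lemma
\ref{lscale} and the Hardy--Littlewood inequality
$|\{\mu^*>y\}|\leq2\mu(\R)/y$. They give
\[
ER_*^2\leq64(k+1)\int_0^T\sqrt{\mu^*}
\leq64(k+1)\int_0^\infty\min\Big\{T,\frac{2ER_*^2}{y^2}\Big\}dy
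\leq Ck\,(T\,ER_*^2)^{1/2}.
\]
Hence $ER_*^2\leq Ck^2T$. Since $|G|$ attains its maximum at one of the $t_l$,
the proof of Proposition \ref{pabs} is complete. \qed

\section{Extremal designs}\label{sext}

For centred orthonormal real variables $\xi_i$ and $u\in l^2$, write
$\xi(u)=\sum_iu(i)\xi_i$. Lai, Robbins and Wei express the error of one
coefficient through recursive residuals. The first lemma reverses this step. Up
to a small perturbation, any orthonormal sequence of causal linear forms in the
errors is a sequence of recursive residuals, and the number of regressors
needed is governed by its delay.

\begin{lemma}\label{lreal}
Let $(w_l)$ be a finite or infinite orthonormal sequence in $l^2$, with $w_l$
supported in $\{1,\dots,n_l\}$, where $n_1<n_2<\cdots$. Let $x_l\in\R$, with
$x_1\neq0$, and put
\[
\kappa(n)=\#\{l:n_l\leq n\},\qquad v_l=\Big(\sum_{j\leq l}x_j^2\Big)^{-1},
\qquad S_l=\sum_{j\leq l}x_j\xi(w_j).
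\]
For every $\eta>0$, there are regressors $z_i\in l^2$ such that the model
$y_i=\langle z_i,\beta\rangle+\xi_i$ has $k_n\leq1+n-\kappa(n)$, and one
coefficient of $\beta$ satisfies, for $n\geq n_1$,
\begin{equation}\label{real}
r_n=v_{\kappa(n)},\qquad|e_n-v_{\kappa(n)}S_{\kappa(n)}|\leq\zeta\sqrt{r_n}.
\end{equation}
Here the random variable $\zeta$ does not depend on $n$, and
$E\zeta^2\leq\eta^2$.
\end{lemma}

\begin{proof}
Let $\mathbf e_i$ be the coordinate vectors. The first step is to make the
$n_l$-th coordinate of the $l$-th vector nonzero, for $l=1,2,\dots$ in turn. If
it vanishes, apply to the whole sequence a small rotation of the plane spanned
by the current $l$-th vector and $\mathbf e_{n_l}$. This rotation fixes the
earlier vectors, and it preserves the support conditions of the later ones.
Choose it within Hilbert--Schmidt distance $\eta2^{-l}$ of the identity. The
product of the rotations converges to an orthogonal operator $U$ with
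$\|U-\mathrm{Id}\|_{\cS}\leq\eta$. The last nonzero coordinate of
$\widetilde w_l=Uw_l$ is the $n_l$-th.

Let $f_0,f_1,\dots$ be an orthonormal basis of the parameter space. Put
$z_i=f_i$ if $i$ is not one of the $n_l$. Define $z_{n_l}$ recursively by
$\sum_i\widetilde w_l(i)z_i=x_lf_0$. The bound on $k_n$ follows.

Every $u\in\R^n$ can be written as
$u=\sum_{l\leq\kappa(n)}a_l\widetilde w_l+u'$, where $u'$ vanishes at all the
$n_l$. Then
\[
\sum_iu(i)z_i=\Big(\sum_la_lx_l\Big)f_0+\sum_iu'(i)f_i .
\]
Thus $\sum_iu(i)y_i$ is unbiased for $\langle f_0,\beta\rangle$ exactly when
$u'=0$ and $\sum_la_lx_l=1$. Its variance is least for
$a_l=v_{\kappa(n)}x_l$. Hence $e_n=\xi(Uu_n)$, where
$u_n=v_{\kappa(n)}\sum_{l\leq\kappa(n)}x_lw_l$ and
$\|u_n\|^2=v_{\kappa(n)}$. The Cauchy--Schwarz inequality gives \eqref{real},
with $\zeta^2=\sum_i\xi(U\mathbf e_i-\mathbf e_i)^2$.
\end{proof}

The next lemma supplies orthonormal sequences with a small delay and large
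partial sums.

\begin{lemma}\label{ltree}
Let $\Delta\geq0$ and $n\geq1$ be integers, and let $\theta>0$. There are an
integer $M\leq n$, an orthonormal basis $w_1,\dots,w_M$ of $\R^M$ with
$w_l(i)=0$ for $i>l+\Delta$, and bounded variables $\xi_1,\dots,\xi_M$ of unit
variance, such that
\begin{equation}\label{weak}
P\Big(\max_{l\leq M}\sqrt{\theta/M}\,|\xi(w_1+\dots+w_l)|\geq1\Big)
\geq c\min\{1,\theta W(\Delta+1,n)\}.
\end{equation}
The $\xi_i$ are independent and symmetric if $W=\Phi$, and they are martingale
differences if $W=\Psi$.
\end{lemma}

\begin{proof}
Say that a variable is \emph{$\varpi$-sparse} if it takes each of the values
$\pm\varpi^{-1/2}$ with probability $\varpi/2$, and is zero otherwise. If
$\Delta\wedge n<16$, then $W(\Delta+1,n)\leq C$. In that case take $M=1$, with
$\xi_1$ being $(1\wedge\theta)$-sparse. Assume from now on that
$\Delta\wedge n\geq16$, and put $\lambda'=\log_2n$.

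\emph{The tree basis.} Let $b\geq2$ and $D\geq1$ be integers with
$Db\leq\Delta$ and $M=b^D\leq n$. Divide $\{1,\dots,M\}$ repeatedly into $b$
equal intervals. Call the resulting intervals of size $s\geq b$ \emph{nodes};
they form $D$ generations. Fix an orthonormal basis of the zero-sum vectors of
$\R^b$. For each node of size $s$ and each vector $\gamma$ of this basis, take
the function equal to $\sqrt{b/s}\,\gamma(j)$ on the $j$-th child of the node,
and to zero off the node. Together with the normalized constant, which is
attached to the root, these functions form an orthonormal basis
$\psi_1,\dots,\psi_M$ of $\R^M$. Order it by the left endpoints of the nodes,
with larger nodes first in case of ties.

A node that starts at or before $l$ either lies in $\{1,\dots,l\}$, or contains
both $l$ and $l+1$. By orthonormality, at most $l$ functions belong to nodes of
the first type. At most $D(b-1)+1\leq\Delta$ belong to nodes of the second
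type. Hence $\psi_i(l)=0$ for $i>l+\Delta$, and the vectors
$w_l=(\psi_i(l))_{i\leq M}$ have the required supports. Note that
\[
M^{-1/2}\xi(w_1+\dots+w_l)=\sum_iF_i(l)\xi_i,\qquad
F_i(l)=M^{-1/2}\sum_{j\leq l}\psi_i(j).
\]

\emph{Independent errors.} Let $b=2q$, and consider the Menshov-type matrix
\[
O_{ij}=\frac{1}{q\sin(\pi(i-j+\frac12)/q)},\qquad1\leq i,j\leq q.
\]
With $\mathrm i=\sqrt{-1}$, and $t$ running in unit steps from $-(q-1)/2$ to
$(q-1)/2$,
\[
(-1)^{i-j}O_{ij}=\frac1q\sum_te^{2\pi\mathrm it(i-j+1/2)/q}.
\]
The right side is a diagonal unitary matrix conjugated by a Fourier matrix, so
$O$ is orthogonal. Since $0<\sin x\leq x$ on $(0,\pi)$, one has
$\sum_{j\leq i}O_{ij}\geq\pi^{-1}\log(i+1)$.

Choose the zero-sum basis so that it contains the $q$ vectors
$(O_{i\cdot},-O_{i\cdot})/\sqrt2$. Put $F_i^*=\max_l|F_i(l)|>0$. The
contribution of a node of size $s$ to $\sum_i(F_i^*)^2$ is at least
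\[
\frac{s}{2\pi^2bM}\sum_{i\leq q}\log^2(i+1)\geq c\,\frac sM\log^2b.
\]
Summing over the nodes,
\begin{equation}\label{gain}
\sum_i(F_i^*)^2\geq cD\log^2b .
\end{equation}

If $\Delta\wedge n\leq8\lambda'$, take $b=2$ and
$D=\lfloor(\Delta\wedge n)/8\rfloor$. Otherwise, let $b$ be the largest even
integer not exceeding $(\Delta\wedge n)/\lambda'$, and take
$D=\lfloor\lambda'/\log_2b\rfloor$. In both cases $D\geq1$, $Db\leq\Delta$,
$b^D\leq n$, and $D\log^2b\geq c\,\Phi(\Delta+1,n)$.

Let the $\xi_i$ be independent and $\varpi_i$-sparse, with
$\varpi_i=1\wedge\theta(F_i^*)^2$. If $\xi_i\neq0$, then
$\sqrt\theta F_i^*|\xi_i|\geq1$. For independent symmetric random vectors
$\Xi_i$, L\'evy's inequality states that
$P(\max_i\|\Xi_i\|\geq1)\leq2P(\|\sum_i\Xi_i\|\geq1)$ (see Ledoux and
Talagrand, 1991, Proposition 2.3). In the maximum norm, it shows that the
probability in \eqref{weak} is at least $\frac12(1-e^{-\sum_i\varpi_i})$. Now
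\eqref{gain} gives \eqref{weak}.

\emph{Martingale differences.} Take $b=4$ and
$D=\lfloor(\Delta\wedge\lambda')/4\rfloor$, so that
$D^2\geq c\,\Psi(\Delta+1,n)$. Choose a zero-sum basis that contains
$(1,1,-1,-1)/2$, and call the corresponding functions $\psi_i$
\emph{distinguished}. Let $\nu$ be uniform on $\{1,\dots,M\}$. For a
distinguished function whose node has size $s$, put
\[
\xi_i=\begin{cases}
\sqrt{M/s}&\text{if $\nu$ lies in one of the two middle children,}\\
-\sqrt{M/s}&\text{if $\nu$ lies in one of the two outer children,}\\
0&\text{otherwise.}\end{cases}
\]
Let the other $\xi_i$ be random signs, independent of each other and of $\nu$.
As a function of $\nu$, a distinguished $\xi_i$ has mean zero and is supported
on its node. All earlier distinguished variables are constant on that node. The
$\xi_i$ are therefore martingale differences, and they have unit variance.

If $\nu$ is the $u$-th point of the node, then
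$F_i(\nu)\xi_i=\pm\min\{u,s-u\}/s$, with the sign of $\xi_i$. Pairing $u$ with
$u+s/2$ shows that the average over $u$ is
\[
s^{-2}\sum_{u=1}^{s/2}|2u-s/2|=\frac18 .
\]
The distinguished part of $\sum_iF_i(\nu)\xi_i$ thus has mean $D/8$, and it
never exceeds $D/2$. It is therefore at least $D/16$ with probability at least
$1/8$. The remaining part is symmetric given $\nu$. Hence
\[
P\Big(\sum_iF_i(\nu)\xi_i\geq D/16\Big)\geq\frac1{16}.
\]
Finally, multiply all the $\xi_i$ by one independent $\varpi$-sparse variable,
with $\varpi=1\wedge(\theta D^2/256)$. They remain martingale differences of
unit variance, and the probability in \eqref{weak} is at least $\varpi/16$.
\end{proof}

\begin{theorem}\label{thsharp}
For all integers $k,N\geq1$, there is a linear model with real responses,
$\rho=0$, at most $k$ regressors, and bounded errors of unit variance, in which
one coefficient satisfies $r_1=1$ and
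\[
P\Big(\max_{1\leq n\leq N+1}e_n^2\geq c\,W(k,N)\Big)\geq c .
\]
The errors are independent if $W=\Phi$, and they are martingale differences if
$W=\Psi$. Hence the orders in Theorem \ref{thmax} cannot be improved.
\end{theorem}

\begin{proof}
Apply Lemma \ref{ltree} with $\Delta=(k-1)\wedge\lfloor N/2\rfloor$,
$n=\lceil N/2\rceil$, and $\theta=1/W(\Delta+1,n)$. By \eqref{doub},
$1/\theta\geq W(k,N)/4$. Shift the resulting vectors and errors to the indices
$2,\dots,M+1$. Put $w_1=\mathbf e_1$, and let all other errors be independent
random signs.

Apply Lemma \ref{lreal} with $n_1=1$ and $x_1=1$, and with $n_l=l+\Delta$ and
$x_l=M^{-1/2}$ for $2\leq l\leq M+1$. Replace the regressors after time
$M+1+\Delta\leq N+1$ by zero. The rank is at most $1+\Delta\leq k$. Since
$v_1=1$ and $v_l\geq1/2$,
\[
\max_l|S_l-S_1|\leq3\max_l|v_lS_l| .
\]
By \eqref{weak}, the left side is at least $\theta^{-1/2}$ with probability at
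least $c$. The result follows from \eqref{real}, for $\eta$ small enough.
\end{proof}

\begin{remark}
The order $\Phi$ in Theorem \ref{thmax} is also attained with independent and
identically distributed (i.i.d.) real errors. If the $\xi_i$ in Lemma
\ref{ltree} are independent and all $\varpi$-sparse, then
$E\max_l(\sum_iF_i(l)\xi_i)^2\geq(1-\varpi)^{M-1}\sum_i(F_i^*)^2$. It suffices
to take $\varpi=1/(2M)$, and to use \eqref{gain} in the preceding proof.
\end{remark}

In a function space, these examples can be realized with uniformly bounded
innovations and a prescribed autocorrelation operator.

\begin{lemma}\label{lembed}
Let $\dim H=\infty$ and $\|\rho\|<1$. Consider a model
$y_i=\langle z_i,\beta\rangle+\xi_i$, with $\beta\in l^2$, in which each
$\xi_i$ is bounded, centred and of unit variance. Suppose that the $\xi_i$ are
independent, or that they are martingale differences. Then there is a model
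\eqref{model}, with $p=1$, whose ranks and GLS errors at time $n+1$ are those
of the given model at time $n$. Its regressors have finite rank and bounded
Hilbert--Schmidt norms. Its innovations are uniformly bounded, with a common
injective covariance operator. They are i.i.d.\ in the first case, and
martingale differences in the second.
\end{lemma}

\begin{proof}
Identify $l^2$ with $H$ through an orthonormal basis $(\phi_i)$. Choose
$\sigma_i>0$ with $\sigma_i\|z_i\|\leq1$ and
$\sum_i\sigma_i^2\|\xi_i\|_\infty^2\leq1$. For $n\in\mathbb Z$, put
\[
\delta_n=\sum_i\sigma_i\xi_{n,i}\phi_i,\qquad
\varepsilon_n=\sum_{j\geq0}\rho^j\delta_{n-j},\qquad\xi_{i+1,i}=\xi_i .
\]
The other $\xi_{n,i}$ are independent of each other and of the sequence
$(\xi_i)$, and $\xi_{n,i}$ has the law of $\xi_i$. Define $X_1=0$ and
\[
X_{i+1}\beta=\rho X_i\beta+\sigma_i\langle z_i,\beta\rangle\phi_i .
\]
The passage from $(Y_1,\dots,Y_{n+1})$ to $Y_1$ and the differences
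$Y_{i+1}-\rho Y_i$, $i\leq n$, is boundedly invertible. The $\phi_i$-coordinate
of the $i$-th difference is $\sigma_iy_i$. All other coordinates, and $Y_1$,
have mean zero and are uncorrelated with the $y_i$. They therefore do not enter
the GLS estimator. The remaining assertions are immediate.
\end{proof}

\section{Strong consistency}\label{ssc}

\begin{theorem}\label{thsc}
Let $\bar k_N\in\{1,2,\dots,\infty\}$ be nondecreasing, and let $\bar r_N>0$ be
nonincreasing with limit zero. Consider the models \eqref{model} satisfying
\textbf{A1} (respectively \textbf{A2}), with a target estimable at some time
$m$, such that
\[
k_N\leq\bar k_N,\qquad r_N\leq\bar r_N,\qquad N\geq m.
\]
\begin{itemize}
\item[(i)] In all these models $\|e_N\|\to0$ almost surely, provided that
\begin{equation}\label{test}
\sum_{N\geq2}(\bar r_{N-1}-\bar r_N)\,W(\bar k_N,N)<\infty .
\end{equation}
\item[(ii)] Suppose that \eqref{test} fails, and that
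$\bar k_{2N}\leq C_0\bar k_N$ for some $C_0$ and all $N$. Then one of these
models, with a scalar target, has $\limsup_N|e_N|\geq1/3$ almost surely. It can
be chosen with real responses and $\rho=0$. It can also be chosen in any
infinite-dimensional $H$, for any $\rho$ with $\|\rho\|<1$, with regressors and
innovations as in Lemma \ref{lembed}.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $W_N=W(\bar k_N,N)$. Since $r_N$ decreases to zero,
\[
\Theta:=\sum_{N>m}(r_{N-1}-r_N)W_N=r_mW_m+\sum_{N\geq m}r_N(W_{N+1}-W_N).
\]
The right side is monotone in the sequence $(r_N)$, so $\Theta<\infty$.

If $W_N$ is bounded, Theorem \ref{thmax} gives
$E\sup_{N\geq n}\|e_N\|^2=O(r_n)$, and the result follows. Otherwise, each
nonempty set $\{N>m:2^j\leq W_N<2^{j+1}\}$ is a finite interval $(n_j',n_j'']$.
On it, Theorem \ref{thmax} gives
\[
E\max_{n_j'<N\leq n_j''}\|e_N\|^2
\leq2r_{n_j'}+C\sum_{n_j'<N\leq n_j''}(r_{N-1}-r_N)W_N .
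\]
Also $r_{n_j'}\leq2^{-j}\Theta$. These expectations are therefore summable over
$j$, which proves (i).

(ii) For $j\geq1$, put
\[
a_j=\bar r_{2^{j+2}},\qquad\theta_j=a_j-a_{j+1},\qquad
\Delta_j=(\bar k_{2^j}\wedge2^j)-1 .
\]
By \eqref{doub} and the doubling condition, $W_{2^{j+3}}$ is at most a constant
multiple of $W(\Delta_j+1,2^{j-1})$, the constant depending only on $C_0$.
Since \eqref{test} fails,
\begin{equation}\label{div}
\sum_j\min\{1,\theta_jW(\Delta_j+1,2^{j-1})\}=\infty .
\end{equation}

\emph{The design.} When $\theta_j>0$, apply Lemma \ref{ltree} with
$(\Delta,n,\theta)=(\Delta_j,2^{j-1},\theta_j)$. Shift the resulting $M_j$
vectors and errors to the set $B_j$ formed by the first $M_j$ integers of
$[2^j,2^{j+1})$. When $\theta_j=0$, let $B_j$ be empty. At every other index
$l$, take $w_l=\mathbf e_l$ and a random sign $\xi_l$. The blocks of errors and
the additional signs are mutually independent. Put $n_1=1$, and
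$n_l=l+\Delta_j$ for $2^j\leq l<2^{j+1}$.

Take $x_1^2=1/a_1$, and $x_l=a_j^{-1}\sqrt{\theta_j/M_j}$ for $l\in B_j$. In
the rest of $[2^j,2^{j+1})$ take $x_l=0$, except at the last index. There,
choose $x_l$ so that $v_{2^{j+1}-1}=a_{j+1}$. This is possible because
$\theta_j/a_j^2\leq1/a_{j+1}-1/a_j$. Now apply Lemma \ref{lreal}.

\emph{The bounds on rank and variance.} Given $n$, let $j\geq1$ satisfy
$2^j\leq\kappa(n)+1<2^{j+1}$. Then $n\leq\kappa(n)+\Delta_j<2^{j+2}$, and
therefore
\[
r_n\leq a_j\leq\bar r_{n+1}.
\]
If $\kappa(n)=n$, then $k_n\leq1$. Otherwise $2^j\leq n$, and
$k_n\leq1+\Delta_j\leq\bar k_n$. Both bounds remain valid after the time shift
of Lemma \ref{lembed}.

\emph{Divergence.} The events
$\{a_j\max_{l\in B_j}|S_l-S_{2^j-1}|\geq1\}$ are independent. By \eqref{weak},
\eqref{div} and the Borel--Cantelli lemma, infinitely many of them occur almost
surely. Now $v_{2^j-1}=a_j$, and $v_l\geq a_j/2$ for $l\in B_j$. Hence
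$\limsup_l|v_lS_l|\geq1/3$ almost surely. Since $\zeta\sqrt{r_n}\to0$,
\eqref{real} gives the same conclusion for $e_n$. Lemma \ref{lembed} transfers
the example to $H$.
\end{proof}

Summation by parts puts \eqref{test} in the following forms.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
Rank bound $\bar k_N$ & Independent & Martingale differences\\ \hline
bounded & always satisfied & always satisfied\\
$O(\log N)$ & $\sum\bar r_N(\bar k_{N+1}-\bar k_N)<\infty$
 & $\sum\bar r_N(\bar k_{N+1}^2-\bar k_N^2)<\infty$\\
$\asymp\log N$ & $\sum\bar r_N/N<\infty$ & $\sum\bar r_N(\log N)/N<\infty$\\
$\asymp(\log N)^a$, $a>1$ & $\sum\bar r_N(\log\log N)/N<\infty$
 & $\sum\bar r_N(\log N)/N<\infty$
\end{tabular}
\end{center}
The first line is the Lai--Robbins--Wei conclusion. For independent
innovations, the second line asks that the bounds on the mean squared error be
summable along the times at which a new dimension enters. If
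$\bar k_N\asymp\log N$ and $\bar r_N=(\log 2N)^{-3/2}$, strong consistency is
guaranteed under \textbf{A1}, but it can fail under \textbf{A2}. When
$\bar k_N\geq N^a$ for some $a>0$, both multipliers have the classical
Rademacher--Menshov order $\log^2N$.

Every unbounded nondecreasing sequence $\bar k_N$ dominates an unbounded one
that satisfies the doubling condition. For the latter, \eqref{test} fails for
some $\bar r_N\to0$. Thus $r_N\to0$ implies strong consistency for all designs
with $k_N\leq\bar k_N$ if and only if $\bar k_N$ is bounded.

\begin{corollary}
Assume \textbf{A1} or \textbf{A2}, let $0<r_N\to0$, and put $W_N=W(k_N,N)$. For
every $\epsilon>0$,
\[
\|e_N\|^2=o\big(W_N\,r_N\log^{1+\epsilon}(W_N/r_N)\big)\quad
\text{almost surely.}
\]
\end{corollary}

\begin{proof}
On the finite interval where $2^j\leq W_N/r_N<2^{j+1}$, each of the
nondecreasing sequences $W_N$ and $1/r_N$ changes by a factor less than two. By
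Theorem \ref{thmax}, the maximum of $\|e_N\|^2/(W_Nr_N)$ over this interval has
expectation at most $C$. Multiply by $j^{-1-\epsilon}$ and sum over $j\geq1$.
\end{proof}

\section{Estimation without the error covariance}\label{sprac}

When the covariance structure is unknown, Ruiz-Medina, Miranda and Espejo
(2019) start from ordinary least squares. Proposition \ref{pabs} covers that
estimator too. It also covers ridge estimation with Hilbert--Schmidt regressors
of infinite rank, where the effective degrees of freedom take the place of the
rank.

Let $\varepsilon_n=\sum_{j\geq0}\rho^j\delta_{n-j}$. The $\delta_n$,
$n\in\mathbb Z$, are centred with a common covariance operator $R_\delta$, and
are independent or martingale differences. Assume that
$\tau=\sum_{j\geq0}\|\rho^jR_\delta^{1/2}\|<\infty$. For $\gamma\geq0$ and
$a\in H^p$, put
\[
\Lambda_n=\sum_{i\leq n}X_i^*X_i,\qquad b_n=(\Lambda_n+\gamma)^{+}a,\qquad
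\widetilde e_n=\sum_{i\leq n}\langle X_ib_n,\varepsilon_i\rangle,\qquad
\widetilde r_n=\tau^2\langle a,b_n\rangle .
\]
For $\gamma=0$, it is assumed that the ranks $k_n$ are finite and that $a$ lies
in the range of $\Lambda_m$. Then $\widetilde e_n$ is the ordinary least
squares error for $\langle a,\beta\rangle$. For $\gamma>0$, it is the centred
ridge error.

\begin{proposition}\label{pols}
For $n\geq m$, one has $E\widetilde e_n^{\,2}\leq\widetilde r_n$. Moreover,
\[
E\max_{m\leq n\leq m+N}(\widetilde e_n-\widetilde e_m)^2
\leq CK(\widetilde r_m-\widetilde r_{m+N})
\]
in each of the following cases:
\begin{itemize}
\item[(i)] $\gamma=0$ and $K=W(\max\{1,k_{m+N}\},N)$;
\item[(ii)] $\gamma>0$, the innovations are independent, the regressors are
Hilbert--Schmidt, and $K=\lambda\log(2+\mathrm{df}/\lambda)$, where
$\mathrm{df}=\operatorname{tr}\,\Lambda_{m+N}(\Lambda_{m+N}+\gamma)^{-1}$.
\end{itemize}
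\end{proposition}

\begin{proof}
Consider, in $H^p\times H^{m+N}$, the vector
$u_n=(\sqrt\gamma\,b_n,X_1b_n,\dots,X_nb_n,0,\dots,0)$. Among vectors supported
on the coordinates $0,\dots,n$, it is the solution of least norm of
$\sqrt\gamma\,u(0)+\sum_{i\leq n}X_i^*u(i)=a$. Also,
$\|u_n\|^2=\langle a,b_n\rangle$. As in Lemma \ref{lgls}, the increments
$u_{l-1}-u_l$ are orthogonal, with squared norms $\|u_{l-1}\|^2-\|u_l\|^2$. For
$l>n$, the restriction of $u_{l-1}-u_l$ to the coordinates $0,\dots,n$ is its
projection onto
\[
\mathcal M_n=\{(\sqrt\gamma\,b,X_1b,\dots,X_nb,0,\dots,0):b\in H^p\}.
\]
In case (i), $\dim\mathcal M_n=k_n$. In case (ii), substituting
$(\Lambda_n+\gamma)^{-1/2}b$ for $b$ parametrizes $\mathcal M_n$ isometrically.
Deletion of the coordinate $0$, as an operator on $\mathcal M_n$, therefore has
squared Hilbert--Schmidt norm
$\operatorname{tr}\Lambda_n(\Lambda_n+\gamma)^{-1}\leq\mathrm{df}$.

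For fixed $j$, the map
$u\mapsto\sum_{i\geq1}\langle u(i),\rho^j\delta_{i-j}\rangle$ has norm at most
$\tau_j=\|\rho^jR_\delta^{1/2}\|$. It sends the coordinate $i$ into the space
of linear forms in $\delta_{i-j}$. The images of the increments thus satisfy
\eqref{bessel}, with $c_l=\tau_j\|u_{l-1}-u_l\|$. They satisfy \eqref{rank} in
case (i), and \eqref{soft} with $k=\mathrm{df}$ in case (ii). Apply Proposition
\ref{pabs} or Remark \ref{reff}, and sum over $j$ by Minkowski's inequality.
The same summation gives $\|\widetilde e_n\|_2\leq\tau\|u_n\|$.
\end{proof}

The proof of Theorem \ref{thsc}(i) uses only the two inequalities just
obtained. For designs of finite rank at each time, it therefore applies to
ordinary least squares, with $\widetilde r_N$ in place of $r_N$.

The method also gives a deterministic inequality. For a single constant
regressor, it is the maximal form of Hardy's inequality for averages.

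\begin{corollary}
Let $X$ be a real $N\times k$ matrix and $y\in\R^N$. For $i\leq n$, let
$\widehat y_{i|n}$ be the $i$-th fitted value of the least squares fit to the
first $n$ observations. Then
\[
\sum_{i=1}^N\ \max_{i\leq n\leq N}\widehat y_{i|n}^{\,2}
\leq Ck\sum_{i=1}^Ny_i^2 .
\]
The order $k$ is optimal among bounds that do not depend on $N$.
\end{corollary}

\begin{proof}
Let $\Pi_n$ be the projection onto the vectors supported in $\{1,\dots,n\}$
that are orthogonal to the columns of $X$. Then
$(\Pi_ny)(i)=y_i-\widehat y_{i|n}$ for $i\leq n$. Take independent random signs
$\xi_i$, and $d_l=\xi(\Pi_ly-\Pi_{l-1}y)$, with $\Pi_0=0$. As in Lemma
\ref{lgls}, \eqref{bessel} and \eqref{rank} hold, with
$\sum_lc_l^2\leq\sum_iy_i^2$. Since $g_i(t_{n+1})=(\Pi_ny)(i)\,\xi_i$, the
inequality follows from \eqref{var1}.

For optimality, take the tree basis with $b=2$, $\Delta=k\geq2$ and
$D=\lfloor k/2\rfloor$. Perturb it as in Lemma \ref{lreal}, with $n_l=l+k$. Let
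the columns of $X$ span the orthogonal complement of the $\widetilde w_l$ in
$\R^{M+k}$, and let $y=M^{-1/2}\sum_l\widetilde w_l$, a unit vector. Then
$\Pi_ny=M^{-1/2}\sum_{l\leq n-k}\widetilde w_l$. By \eqref{gain},
$\sum_i\max_n(\Pi_ny)(i)^2\geq ck$ when $\eta$ is small.
\end{proof}

\section{Final comments}\label{sfinal}

The functions $\Phi$ and $\Psi$ place three classical results on one scale: the
H\'ajek--R\'enyi inequality at $k=1$, the Lai--Robbins--Wei theorem at fixed
$k$ and $N=\infty$, and the Rademacher--Menshov inequality at $k\geq N$.
Proposition \ref{pabs} uses only a bound on the dimension of the information
that passes from the past to the future. It thus applies to any orthogonal
sequence generated causally, from independent or martingale difference noise, by
a linear system with a $k$-dimensional state.

The results describe the worst case over designs and square-integrable
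innovations. For Gaussian innovations, the revisions of the GLS estimator are
independent, and the dimension has no cost. Nor does it have any when the $L^2$
and $L^{2+\epsilon}$ norms of linear forms in the innovations are uniformly
equivalent (see Serfling, 1970). Lemma \ref{lembed} shows that in a function
space no moment condition on $\|\delta_n\|$, not even boundedness, can play this
role.

Theorem \ref{thsc} is a criterion for classes of designs, and not for each
individual design. Generalized least squares with weights estimated from the
same sample is not covered. For martingale differences with constant
\emph{conditional} covariance, the best constant lies between the orders $\Phi$
and $\Psi$, and its exact order is left open.

\end{document}
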